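# Convergence of the Well-Founded Semantics for FOL-Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An FOL-program joins a first-order theory with nonmonotonic rules. Its well-founded semantics is defined by grounding over a finite set of constants, and it can change when unused constants are added. We prove that it always stabilizes, and that its limit is the well-founded semantics over infinitely many constants. No safety condition on rules is needed. When the theory and the body formulas lie in two-variable logic with counting, doubly exponentially many new constants always suffice and are sometimes necessary, and deciding a literal in the limit is $\mathrm{P}^{\mathrm{NExp}}$-complete. For function-free $\exists^*\forall^*$ theories with $\forall^*\exists^*$ body formulas, the number of constants needed has no elementary bound, yet the limit is 2NExp-complete. For arbitrary theories there is no computable bound. After a small correction to the definition of unfounded sets, on which the other results do not depend, the limit approximates the well-supported answer sets of every sufficiently large grounding.

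## 1 Introduction

Many proposals for combining rules with description logics (DLs) or other fragments of classical logic give meaning to a rule through its ground instances (Eiter et al. 2011; Lukasiewicz 2010; Motik and Rosati 2010; Shen and Wang 2011). In the well-founded semantics of Bi, You and Feng (2014), an *FOL-program* $KB=(L,\Pi)$ consists of a first-order theory $L$ and rules $\Pi$ whose bodies may contain formulas. Some predicates are read under the closed world assumption and the others are left open. The rules are grounded over a finite set of constants, but the definition does not say how large that set should be. We ask what happens as it is enlarged by constants that the program never mentions.

- Does the semantics settle down?
- If so, how many constants does it take?
- Can the eventual answer be found without grounding over that many?

For a normal logic program, it is enough to add as many constants as there are variables in a rule or arguments in an atom. FOL-programs behave differently. Let $\psi$ say that $Knows$ is symmetric, that no three people all know each other, and that no three are all strangers. Take $L=\{h\vee\psi\}$ and the rules
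$$E(X,X)\leftarrow\ ,\qquad g\leftarrow not\ h,$$
with $E$ and $g$ closed and $E$ shared with the theory. Closed world reasoning makes $E(c,c')$ false for different constants, so they denote different people. With five constants $\psi$ can hold, and $g$ is true. With six, $\psi$ must fail, so $h$ is entailed and $g$ is false.

A second difficulty is that negation is evaluated over all consistent extensions of a partial interpretation. As constants are added, this becomes a quantification over arbitrarily large finite structures.

We know of no earlier study of these questions for FOL-programs. We show that the semantics converges for every program, although no computable function bounds the number of constants required. For two-variable logic with counting, which contains the DL $\mathcal{ALCHOIQ}$, we prove matching doubly exponential bounds on that number. We also show that the limit then has the same worst-case complexity as ground programs. For the Bernays–Schönfinkel fragment the number is non-elementary, but the limit can still be computed in elementary time. This last result builds on work of Kolaitis and Vardi (1987).

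Section 2 recalls the semantics and Section 3 proves convergence. Sections 4 and 5 treat the two fragments, and Section 6 turns to answer sets. Related work and open questions are in Sections 7 and 8.

## 2 Language and Notation

In an FOL-program $KB=(L,\Pi)$, the theory $L$ is a finite set of first-order sentences. Equality is allowed, and distinct constants may denote the same object. The rule base $\Pi$ is a finite set of rules
$$H\leftarrow A_1,\dots,A_j,\ not\ B_1,\dots,not\ B_k .$$
For such a rule $\rho$, let $pos(\rho)$ be the set of the $A_i$ and $neg(\rho)$ the set of the $B_i$.

The program comes with a finite set $\Phi_P$ of *closed* predicates and a subset $\Omega\subseteq\Phi_P$ of *shared* ones. All other predicates are *open*. A head is an atom with a closed predicate whose arguments are variables or constants. An atom of this form is *ordinary* if its predicate is not shared. Each $A_i$ and $B_i$ is an ordinary atom or an *FOL-formula*. FOL-formulas and $L$ use only shared and open predicates.

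Let $C$ be the set of constants in $KB$, and let $c_1,c_2,\dots$ be *new* constants. Put $C_n=C\cup\{c_1,\dots,c_n\}$ and $C_\omega=\bigcup_n C_n$. For $1\le n\le\omega$, let $\Pi_n$ be the grounding of $\Pi$ over $C_n$, and let $HB_n$ be the set of atoms over $C_n$ with closed predicates. We write $\neg.U=\{\neg A\mid A\in U\}$, $Lit_n=HB_n\cup\neg.HB_n$, and $S{\restriction}n=S\cap Lit_n$.

The shared literals of $S$ form the set $S|_\Omega$. A set $S$ is *consistent* if it contains no complementary pair. It is *consistent with $L$* if, in addition, $L\cup S|_\Omega$ is satisfiable.

**Definition 1.** Let $J\subseteq Lit_n$ and let $\varphi$ be a sentence. $J$ *proves* $\varphi$ if $L\cup J|_\Omega\models\varphi$. $J$ *blocks* $\varphi$ (at $n$) if no consistent $S$ with $J\subseteq S\subseteq Lit_n$ proves $\varphi$.

As in Bi et al. (2014), the sets $S$ here need not be consistent with $L$.

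**Definition 2 (Unfounded set).** Let $I\subseteq Lit_n$ be consistent with $L$, let $U\subseteq HB_n$, and put $J=(I\setminus U)\cup\neg.U$. Then $U$ is *unfounded* relative to $I$ if, for every $H\in U$, the set $J$ blocks $H$ and every $\rho\in\Pi_n$ with head $H$ meets one of these conditions:

- (i) $\neg A\in J$ for an ordinary atom $A\in pos(\rho)$;
- (ii) $B\in I$ for an ordinary atom $B\in neg(\rho)$;
- (iii) $J$ blocks an FOL-formula in $pos(\rho)$;
- (iv) $I$ proves an FOL-formula in $neg(\rho)$.

**Definition 3.** If $I\subseteq Lit_n$ is not consistent with $L$, then $W_n(I)=Lit_n$. Otherwise $W_n(I)$ consists of

- (a) the literals of $Lit_n$ that $I$ proves;
- (b) the head of each $\rho\in\Pi_n$ such that $I$ contains the ordinary atoms of $pos(\rho)$ and the negations of those of $neg(\rho)$, proves the FOL-formulas of $pos(\rho)$, and blocks those of $neg(\rho)$;
- (c) the negation of each atom that belongs to some unfounded set relative to $I$.

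Proving and blocking pass to supersets, so $W_n$ is monotone. Its least fixpoint $WFS_n$ is the *well-founded semantics* over $C_n$. Its *stages* are $W_n^0=\emptyset$ and $W_n^{k+1}=W_n(W_n^k)$.

These definitions depart from those of Bi et al. in one place: their unfounded sets use $J=I\cup\neg.U$. If $U$ contains an atom of $I$, that set has no consistent extension and blocks everything. For instance, a shared atom that is asserted in $L$ and heads no rule is first derived and then declared unfounded. Removing $U$ from $I$, as Faber (2005) does, avoids this. Theorems 1–6 hold for both versions, as we indicate below. Only Theorem 7 needs the correction.

Our lower bounds use programs of a simple form. Call $KB$ *plain* if no FOL-formula occurs in any $pos(\rho)$ and $L$ consists of ground open atoms and sentences $h\vee\psi$, where $h$ is an open 0-ary predicate. Every consistent set is then consistent with $L$, since all open predicates can be made true. Such a set therefore proves only those literals of $Lit_n$ that it contains. Hence clause (a) adds nothing new, $J$ always blocks the atoms of $U$, and (iii) never applies. The two versions of Definition 2 coincide on plain programs.

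## 3 Convergence

We show that the semantics depends on $n$ only through finitely many questions, each of which changes its answer at most once.

**Lemma 1.** *If a stage $I=W_n^k$ is consistent with $L$, then no unfounded set relative to $I$ contains an atom of $I$.*

*Proof.* Suppose that an unfounded set $U$ does. Take the least $j$ such that $W_n^{j+1}$ contains some $H\in U$, and put $I'=W_n^j$. Then $I'$ is contained in both $I$ and $J=(I\setminus U)\cup\neg.U$, and both sets are consistent. Since $J$ blocks $H$, the set $I'$ does not prove $H$. So $H$ was derived from $I'$ by a rule, under clause (b). That rule fails (i) and (iii) because $I'\subseteq J$. It fails (ii) and (iv) because $I'\subseteq I$. This is a contradiction. □

Let $v\ge1$ be the least bound on the arities of the closed predicates and on the number of free variables in a rule. A subset of $Lit_n$ is *symmetric* if it is invariant under permutations of the new constants of $C_n$. The orbits of atoms are called *patterns*. For $v\le n\le\omega$, every pattern has a member in $HB_v$. Thus the number $p$ of patterns is finite and independent of $n$, and we may identify a symmetric set $J\subseteq Lit_\omega$ with each $J{\restriction}n$.

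A *test* asks whether $J$ proves $\varphi$, or whether $J$ blocks $\varphi$. Here $J$ is a symmetric consistent set of shared literals, and $\varphi$ is $\bot$, a shared literal of $Lit_v$, or an FOL-formula of $\Pi_v$. There are finitely many tests. Each has an *outcome at $n$* for every $v\le n\le\omega$.

**Lemma 2.** *For $v\le n\le\omega$, the set $WFS_n$ is symmetric and equals $W_n^{2p}$. A single procedure, independent of $n$, computes it from the outcomes of the tests at $n$, in time polynomial in the sizes of $\Pi_v$ and $HB_v$.*

*Proof.* The new constants do not occur in $KB$, so $W_n$ commutes with their permutations. The stages thus form an increasing chain of symmetric sets, which stops within $2p$ steps.

For clause (c) at a stage $I$, start with $U=HB_n\setminus I$ and repeatedly delete all atoms that violate Definition 2 for the current $U$. Among sets disjoint from $I$, the conditions become easier as $U$ grows. By Lemma 1, every unfounded set therefore stays inside $U$. Each candidate $U$ is symmetric, so deletion stops within $p$ rounds, at the greatest unfounded set.

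Membership in any of these sets can be decided for one atom $H\in HB_v$ per pattern. A rule of $\Pi_n$ with head $H$ contains at most $v$ new constants. Some permutation fixing $H$ carries it into $\Pi_v$, so only rules of $\Pi_v$ need inspection. Proving or blocking an ordinary literal is the same as proving or blocking $\bot$. All remaining questions, including consistency with $L$, are tests. □

For the original definition, deletion starts from $HB_n$, an inconsistent $J$ blocks everything, and Lemma 1 is not needed. All our upper bounds go through this procedure.

**Lemma 3.** *The outcome of a test changes at most once as $n$ increases, and its eventual outcome is its outcome at $\omega$.*

*Proof.* Let $n\le n'\le\omega$. If $J{\restriction}n$ proves $\varphi$, so does $J{\restriction}n'$. If a consistent $S$ with $J{\restriction}n\subseteq S\subseteq Lit_n$ proves $\varphi$, then $S\cup(J{\restriction}n')$ is consistent and proves $\varphi$. Conversely, by compactness, whenever $S\subseteq Lit_\omega$ proves $\varphi$, so does $S{\restriction}n$ for some finite $n$. Apply this to $S=J$ for proving, and to the consistent extensions of $J$ for blocking. □

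**Theorem 1.** *For every FOL-program there is a finite $N$ such that $WFS_n=WFS_\omega{\restriction}n$ for all $n\ge N$.*

*Proof.* By Lemma 3, choose $N\ge v$ beyond which every test has its outcome at $\omega$. Then apply Lemma 2. □

We call the least such $N$ the *threshold* of the program. The *limit problem* is to decide, given a program and a ground literal, whether the literal belongs to $WFS_\omega$. For a normal logic program the outcomes never change, so the threshold is at most $v$.

**Example 1.** Let $\psi$ be a relational sentence without constants whose predicates are open and different from $h$. Let $KB_\psi$ be the plain program with $L=\{h\vee\psi\}$, $\Phi_P=\{E,g\}$, $\Omega=\{E\}$, and the two rules of the introduction. Its first stage contains $E(c_i,c_i)$ and $\neg E(c_i,c_j)$ for $i\ne j$. These literals decide all shared atoms and force the $c_i$ to be distinct. They block $h$ if $\psi$ has a model with at least $n$ elements, and prove $h$ otherwise. Accordingly, $g$ is true or false in $WFS_n$. If the largest model of $\psi$ has $M$ elements, the threshold is $M+1$.

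Under Definition 2, replacing the rule for $E$ by the axiom $\forall x\,E(x,x)$ gives the same semantics. The rule base is then ground, so no safety condition on rules removes the effect.

**Theorem 2.** *There is no computable bound on the threshold, even for a family of programs whose semantics $WFS_n$ is computable from the program and a finite $n$.*

*Proof.* Given a Turing machine, let $\psi$ be the usual Trakhtenbrot sentence. It says that the domain is discretely ordered with a least element, that the order indexes the time points and tape cells of the run on blank input, and that no halting state occurs. It has a model with at least $n$ elements exactly when the first $n$ configurations are non-halting. So $WFS_n$ is computable for $KB_\psi$, whereas a bound on its threshold would decide halting. □

For particular fragments we need a more concrete form of the tests. Fix a test on $J$ and $\varphi$, and call $c_i$ *spare* if $i>v$. A *scheme* is a shared atom $\alpha(x_1,\dots,x_j)$, with $j\ge1$, whose arguments are constants of $C_v$ and exactly these variables, numbered in order of first occurrence. Every shared atom outside $HB_v$ is, in a unique way, an instance of a scheme by distinct spare constants.

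By symmetry, $J$ makes all such instances of a scheme true, makes all of them false, or leaves all of them undecided. In a blocking test, the undecided schemes are called *free*. In a proving test, no scheme is free.

**Definition 4.** A *frame* is a finite linearly ordered set $B$ with, for each free scheme in $j$ variables, a set of $j$-tuples of distinct elements. Its *diagram* $\delta(B)$ treats the elements as fresh constants. For each tuple $\bar b$ of distinct elements, it contains

- $\alpha(\bar b)$ if $\alpha$ is true, or if $\alpha$ is free and $\bar b$ is in its set;
- $\neg\alpha(\bar b)$ if $\alpha$ is false, or if $\alpha$ is free and $\bar b$ is not in its set.

A sentence $\psi$ *admits* $B$ if $\{\psi\}\cup\delta(B)$ is satisfiable. It is *tolerant* if it admits every frame.

The *sentences of the test* are $\bigwedge L\wedge\neg\varphi\wedge\bigwedge\sigma$. In a proving test, $\sigma=J{\restriction}v$. In a blocking test, $\sigma$ ranges over the maximal consistent subsets of $Lit_v|_\Omega$ that contain $J{\restriction}v$.

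**Lemma 4.** *At a finite $n\ge v$, a proving test fails, or a blocking test succeeds, exactly when each of its sentences admits every frame with $n-v$ elements. At $\omega$, this happens exactly when each of its sentences is tolerant.*

*Proof.* Name the elements of the frame by $c_{v+1},\dots,c_n$. For a proving test, $\sigma\cup\delta(B)$ is then $J{\restriction}n$. For a blocking test, the sets $\sigma\cup\delta(B)$ are the shared parts of the maximal consistent extensions of $J{\restriction}n$. Maximal extensions suffice because entailment is monotone. The claim for $\omega$ follows from Lemma 3. □

## 4 Two-Variable Programs

The logic $\mathcal C^2$ has two variables, counting quantifiers, equality, constants, and predicates of arity at most two. Its satisfiability problem is NExp-complete, even with numbers in binary (Pratt-Hartmann 2005). A *two-variable program* is one in which $L$ and the ground instances of all FOL-formulas belong to $\mathcal C^2$, and shared predicates have arity at most two. Ordinary predicates and the number of variables in a rule are unrestricted.

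Fix a sentence $\psi$ of a test. We may replace it, in polynomial time, by a conservative extension of the form
$$\forall x\forall y\,\beta\ \wedge\ \bigwedge_i\forall x\Big(\exists^{\le k_i}y\,f_i(x,y)\wedge\big(Q_i(x)\to\exists^{\ge k_i}y\,f_i(x,y)\big)\Big),$$
with $\beta$ quantifier-free. To do so, name each quantified subformula by a new unary predicate. For a lower bound on a count, let a new $f_i$ select the required witnesses. For an upper bound, let a new $f_i$ contain all witnesses. The same frames are admitted afterwards.

We use Pratt-Hartmann's terminology. An element $x$ *sends a message* to $y\ne x$ if some $f_i(x,y)$ holds. A pair of distinct elements is *silent* if neither sends a message to the other. The *1-type* of an element, or the *2-type* of a pair, records the truth values of all atoms on these elements and the constants of $C_v$. This includes equalities and shared atoms.

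Let $k=\sum_i k_i$, so that each element sends at most $k$ messages. Let $s$ be the number of truth assignments to the atoms of a 2-type. Both numbers are at most exponential in the size of the program.

**Lemma 5.** *In a model of $\psi$, if each of the sets $Y_1,\dots,Y_j$ has more than $(k+1)j^2$ elements, then there are pairwise silent elements $y_i\in Y_i$.*

*Proof.* Pass to subsets with $(k+1)j^2+1$ elements and choose the $y_i$ uniformly and independently. For $i\ne i'$, the probability that $y_{i'}$ equals $y_i$ or receives a message from it is less than $1/j^2$. Apply the union bound. □

A *kind* is the diagram of a one-element frame. A *link* is the part of the diagram of a two-element frame that mentions both elements. A frame is thus an ordered set with an arbitrary choice of kinds and links. Different kinds contradict each other, as do different links, and the reverse of a link is a link. Kinds and links correspond to bit strings of polynomial length, and we order them cyclically as binary numbers.

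Introduce new unary predicates $G$ and $K$, a new binary predicate $Step$, and new unary predicates that give each element a *label* consisting of a kind and a link. These predicates do not count towards types. Let $\theta$ be the conjunction of $\psi$ and the following statements.

1. $G$ is nonempty, $K\subseteq G$, and each element of $G$ satisfies some kind. Elements of $G$ of the same kind have the same 1-type and agree on $K$.
2. $Step$ is an injective map from $G\setminus K$ into itself that preserves kinds and advances labels by one, cyclically.
3. For each $x\in G$, some $y\in G$ outside the range of $Step$ has the next kind after that of $x$.
4. If $x\in K$ and $y\in G$, possibly with $x=y$, then $(x,y)$ satisfies every link.
5. If $x\in G\setminus K$ has label $(\chi,\tau)$, then there is $y\in G$ of kind $\chi$ such that either $y\in K$, or $(x,y)$ is silent and satisfies $\tau$.

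If there is more than one link, statement 4 just says that $K$ is empty. Comparing and incrementing bit strings take short quantifier-free formulas, so $\theta$ is a $\mathcal C^2$ sentence of polynomial size. The predicate $K$ marks the kinds whose constants can all denote a single object.

**Lemma 6.** *Let $q=100s^3(k+1)^{s+3}$. The following are equivalent: (a) $\psi$ is tolerant; (b) $\psi$ admits every frame with at most $3s^2q$ elements; (c) $\theta$ is satisfiable.*

*Proof.* Clearly (a) implies (b).

**(b) implies (c).** We choose one frame, isolate a bounded core of a model of its diagram, and grow the rest of that model.

*The frame.* Let $B$ have $3sq$ elements of each kind, so that $|B|\le3s^2q$. We require two properties.

- (F1) If there is more than one link, any two elements have different links to some third element.
- (F2) For any disjoint $q$-element sets $Y,Y'$ and any link $\tau$, more than $2kq$ pairs in $Y\times Y'$ have link $\tau$.

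Choose the links uniformly and independently. Then (F1) fails with probability at most $|B|^22^{2-|B|}$. In (F2), the expected number of pairs is at least $q^2/s>4kq$. By the Chernoff bound, (F2) fails with probability at most $s\,4^{|B|}\exp(-q^2/(8s))$. Both bounds are below $1/2$, so $B$ exists.

Let $M$ be a model of $\psi$ and $\delta(B)$. Call a kind $\chi$ *small* if two elements of $B$ of that kind have the same value in $M$, and let $u_\chi$ be such a value. Call the other kinds *large*. By (F1), small kinds exist only if there is a single link.

*The core.* Let $F_0$ consist of the $u_\chi$ and all elements whose 1-type is realized at most $4(k+1)$ times. It contains the values of the constants of $C_v$, and $|F_0|\le5s(k+1)$. Let $F_{i+1}$ consist of $F_i$ and all recipients of messages from $F_i$. The set of 2-types realized by pairs outside $F_i$ decreases with $i$. Fix $i\le s$ for which this set is the same for $F_i$ and $F_{i+1}$. Then
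$$|F_{i+1}|\le5s(k+1)^{s+2}\le q .$$

For each large kind $\chi$, at least $2sq$ elements of $B$ of that kind have values outside $F_{i+1}$. Choose a set $Y_\chi$ of $2q$ of them whose values share a 1-type. Given large kinds $\chi,\chi'$, possibly equal, take disjoint $q$-element subsets of $Y_\chi$ and $Y_{\chi'}$. Their values are all distinct, and at most $2kq$ pairs between them carry a message. By (F2), for each link $\tau$ some pair between them is silent and satisfies $\tau$. Denote its 2-type by $\eta(\chi,\chi',\tau)$.

*The extension.* We add a forest of new elements to $M$. Each new element $x$ has an *original* $o(x)\in M\setminus F_{i+1}$. It has the 1-type of $o(x)$ and is related to every element of $F_i$ exactly as $o(x)$ is. For each large kind $\chi$, create roots $x_{\chi,0},x_{\chi,1},\dots$ whose original is the value of an element of $Y_\chi$. Give these roots consecutive labels, cyclically.

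Children are added recursively. Suppose that $o(x)$ sends a message to some $y\notin F_i$. By the choice of $i$, there is a pair $(x',y')$ outside $F_{i+1}$ with the 2-type of $(o(x),y)$. Give $x$ a child $z$ with $o(z)=y'$, joined to $x$ by this 2-type. If $y'$ sends a message to $x'$, that message is now represented by the one from $z$ to $x$, and $z$ receives no child for it.

If a root $x_{\chi,j}$ has label $(\chi',\tau)$ with $\chi'$ large, join it to $x_{\chi',j+1}$ by $\eta(\chi,\chi',\tau)$. No pair is treated twice. In every pair that is still unspecified, both 1-types are realized in $M$ outside $F_0$. Lemma 5 supplies a silent 2-type of $M$ with these 1-types, which we use for that pair.

Every 1-type and 2-type of the extension occurs in $M$. Old elements send no new messages, because no original receives a message from $F_i$. Each new element has as many $f_j$-successors as its original, for every $j$. Hence the extension satisfies $\psi$.

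Finally, let $K$ consist of the $u_\chi$, let $G$ consist of $K$ and the roots, and let $Step$ map $x_{\chi,j}$ to $x_{\chi,j+1}$. Statements 1, 2, 3 and 5 hold by construction. For statement 4, we may assume that there is a single link. Since $u_\chi$ is the value of two elements of $B$, it satisfies this link with the value of any element of $B$, including itself. Since $u_\chi\in F_i$, it also does so with every root.

**(c) implies (a).** Take a model of $\theta$. By statements 1 and 3, each kind has a nonempty class in $G$, lying inside or outside $K$. A class outside $K$ has an element outside the range of $Step$. The forward orbit of that element is infinite and carries every label. By statement 5, any two such classes, possibly equal, therefore contain a silent pair for each link. These classes contain no value of a constant, because all their elements have the same 1-type.

Let $B$ be a frame. Give each $b\in B$ a value in the class of its kind. By Lemma 5, the values outside $K$ can be chosen distinct and pairwise silent. For each pair of these values, take a silent pair from the same classes that satisfies the link required by $B$, and copy its 2-type onto the pair.

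This changes no 1-type and no $f_j$, and it introduces no new 2-type. So $\psi$ still holds. Pairs with a member in $K$ are untouched and satisfy their links by statement 4. Thus $\psi$ admits $B$. □

**Theorem 3.** *The threshold of a two-variable program of size $m$ is at most $2^{2^{m^{O(1)}}}$. For every $\ell\ge1$, some two-variable program of size polynomial in $\ell$ has threshold $2^{2^\ell}$.*

*Proof.* By Lemmas 4 and 6, a test has its limiting outcome once $n-v$ is at least $3s^2q$ for each of its sentences. This number is doubly exponential, and Lemma 2 gives the upper bound.

For the lower bound we use the familiar binary tree (cf. Grädel et al. 1997). Let $\ell$ unary predicates give each element a depth below $2^\ell$. Let $\psi$ say that exactly one element has depth 0, that every other element has a parent of depth one less, and that no element has more than two children. Its largest model has $2^{2^\ell}-1$ elements. Apply Example 1. □

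For hardness we use the *torus problem*. Fix a finite set of tiles with horizontal and vertical matching conditions. Given a word $w_0\cdots w_{\ell-1}$ of tiles, the problem asks whether a square torus has a tiling with $w_i$ in cell $(i,0)$ for each $i$. For suitable tile sets it is NExp-complete when the side is $2^\ell$, and 2NExp-complete when the side is $2^{2^\ell}$ (Börger et al. 1997, Theorem 6.1.2).

**Theorem 4.** *The limit problem for two-variable programs is $\mathrm{P}^{\mathrm{NExp}}$-complete. Hardness holds already for ground programs whose closed predicates are all 0-ary.*

*Proof.* A test has at most exponentially many sentences, each of polynomial size. By Lemmas 2, 4 and 6, the limit is computed in exponential time with $\mathcal C^2$ satisfiability queries of polynomial length.

We now apply the census argument of Hemachandra (1989). Whether at least $j$ sentences up to that length are satisfiable is an NExp question, so binary search finds their exact number with polynomially many queries. One further NExp query guesses all these sentences, with accepting computations for them, and simulates the algorithm.

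For hardness, lay out a polynomial-time oracle computation as a circuit. It has constant inputs, AND and NOT gates, and oracle gates. Each oracle gate asks the torus problem of side $2^\ell$ about a word whose length $\ell$ is fixed for that gate. Represent wires by ordinary atoms, and represent true inputs and Boolean gates by the evident rules.

For an oracle gate $j$, use rules to copy its input wires to shared atoms $Q_{j,i,d}$, meaning that letter $i$ is $d$. Add $h_j\vee\psi_j$ to $L$, and define the output wire by $y_j\leftarrow not\ h_j$. Here $\psi_j$ is the usual two-variable description of a tiled torus, on its own open predicates. It gives elements binary coordinates, demands an origin and right and upper neighbours, and requires matching tiles on neighbouring cells. It also places tile $d$ at $(i,0)$ if $Q_{j,i,d}$ holds.

The program is plain. A consistent set that gives the $Q_{j,i,d}$ their correct values blocks $h_j$ if the tiling exists, and proves $h_j$ otherwise. Since the circuit is acyclic, the set $I$ of all correct values satisfies $W_n(I)\subseteq I$. By induction along the circuit, each of these values is derived. Thus $WFS_n=I$ for every $n$. □

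## 5 Bernays–Schönfinkel Programs

A *BS-program* has no function symbols other than constants, the sentences of $L$ have prefix $\exists^*\forall^*$, and its FOL-formulas have prefix $\forall^*\exists^*$. This allows arbitrary function-free clauses in $L$, with equality, and unions of conjunctive queries in rule bodies. Satisfiability has the same complexity here as for $\mathcal C^2$, but convergence can be far slower.

**Theorem 5.** *For every $r\ge1$ there is a BS-program with $O(r)$ symbols whose threshold exceeds a tower of $r$ twos.*

*Proof.* We use shift graphs (Erdős and Hajnal 1968). Call a colouring of the increasing $j$-tuples of a linear order *proper* if $(x_0,\dots,x_{j-1})$ and $(x_1,\dots,x_j)$ have different colours whenever $x_0<\dots<x_j$. A universal sentence $\psi$ with $O(r)$ symbols says that $<$ is a linear order and that three $r$-ary predicates encode a proper colouring with eight colours. By Ramsey's theorem, its models have bounded size.

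A proper colouring of $j$-tuples by $b$-bit strings yields one of $(j+1)$-tuples with $2b$ colours, as in Cole and Vishkin (1986). Colour a tuple by the first position at which the colours of its initial and final $j$-tuples differ, together with the bit of the initial one at that position. If two consecutive tuples had the same colour, their common $j$-tuple would have both bits at that position.

Put $t_1=8$ and $t_{j+1}=2^{t_j/2}$. Start with $t_r$ points of distinct colours and apply this step $r-1$ times. The result is a model of $\psi$ with $t_r$ elements. By induction, $t_r\ge2T_r+4$, where $T_r$ is the tower of $r$ twos. Apply Example 1. □

Grounding up to the threshold is thus non-elementary. To avoid it, we adapt the method of Kolaitis and Vardi (1987). It rests on the following theorem of Nešetřil and Rödl (1977) and Abramson and Harrington (1978).

> For finite linearly ordered relational structures $A$ and $B$ and any finite number of colours, there is a finite linearly ordered structure $B^*$ with this property: every colouring of the copies of $A$ in $B^*$ is constant on the copies of $A$ inside some copy of $B$.

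Deleting tuples with repeated entries from $B^*$ shows that the theorem holds for frames. By iteration, it holds for finitely many frames $A$ at once.

After Skolemization, a sentence $\psi$ of a test is universal. Let $C'\supseteq C_v$ contain its constants, and let $r\ge2$ bound all arities. The *atoms over* a frame $B$ are formed from equality, the shared predicates and the predicates of $\psi$, with arguments in $C'\cup B$. The *support* of an atom is the subframe on the elements of $B$ that it mentions.

A *template* $t$ assigns, for each frame $A$ on $\{1,\dots,j\}$ with $0\le j\le r$, a truth value to every atom with support $A$. Through the order isomorphisms, it assigns values to the atoms over any frame. We say that $t$ *fits* $B$ if these values satisfy $\delta(B)$ and all ground instances over $C'\cup B$ of $\psi$ and of the equality axioms.

**Lemma 7.** *Let $k\ge2r$ bound the number of variables of $\psi$. Then $\psi$ is tolerant if and only if some template fits every frame with at most $k$ elements.*

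*Proof.* Each literal or instance mentions at most $k$ elements of the frame. Such a template therefore fits every frame $B$. Taking the quotient by the equality that it defines gives a model of $\psi$ and $\delta(B)$.

Conversely, suppose that $\psi$ is tolerant and that each of the finitely many templates $t$ fails to fit some frame $B_t$. Let $B$ contain a copy of every $B_t$. Take $B^*$ from the theorem above, for all frames with at most $r$ elements and sufficiently many colours. In a model of $\psi$ and $\delta(B^*)$, colour each such subframe by the truth values of the atoms that it supports. On some copy of $B$, these values follow a template $t$. Then $t$ fits $B$, and hence $B_t$, which is a contradiction. □

**Theorem 6.** *The limit problem for BS-programs is 2NExp-complete, and their threshold is computable. For any fixed bound of at least three on arities, the limit problem is NExp-complete. The latter hardness holds for a fixed program to whose theory only ground atoms are added.*

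*Proof.* **Upper bounds.** Let $m$ be the input size. A frame with at most $k$ elements has at most $a=m^{O(r)}$ atoms over it. There are $2^{O(a)}$ such frames, and a test has at most $2^a$ sentences. By Lemmas 4 and 7, success of a blocking test can thus be certified in nondeterministic time $2^{m^{O(r)}}$. For a proving test there is just one frame of each size, so a template has at most $(r+1)a$ bits. All templates can then be tried deterministically within the same bound.

Run the procedure of Lemma 2 for $2p$ stages, answering proving tests exactly. At a blocking test, either answer no, or answer yes after guessing and checking a certificate. Blocking occurs only positively in Definitions 2 and 3. On every run, therefore, deletion ends with a set that really is unfounded, and the set computed from $I$ is contained in $W_\omega(I)$. By monotonicity every run produces a subset of $WFS_\omega$, and the run with correct answers produces all of it. This gives both upper bounds.

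To compute the threshold, search for an $n\ge v$ at which all tests have their limiting outcomes, and then inspect the smaller groundings.

**Lower bounds.** Consider first the torus of side $2^\ell$. Take shared predicates $P_1,P_2$, an ordinary atom $g$, and the rules
$$P_1(X,Z)\leftarrow not\ P_1(X,Z),\qquad P_2(X,Z)\leftarrow not\ P_2(X,Z),\qquad g\leftarrow not\ h .$$
The theory consists of a fixed sentence $h\vee\psi$ and the ground atoms
$$First(b_0),\quad Next(b_i,b_{i+1}),\quad Last(b_{\ell-1}),\quad Start(e_0),\quad Succ(e_i,e_{i+1}),\quad Init_{w_i}(e_i),$$
with all indices below $\ell$. The program is plain, and no shared atom is ever decided. Hence $g\in WFS_\omega$ exactly when $\emptyset$ blocks $h$.

Read the truth values of $P_1(x,b_i)$ and $P_2(x,b_i)$ as the bits of the coordinates of a *cell* of $x$. We use three relations. $Right(x,y)$ and $Up(x,y)$ are to hold when the cell of $y$ is the right or upper neighbour of that of $x$. $Zero(x,y)$ is to hold when the cell of $x$ is the origin. Each such relation $R$ is recognized by a fixed deterministic automaton that reads the four bits of $x$ and $y$ at each position, least significant first.

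Write each letter as a conjunction $\lambda(x,y,z)$ of four literals, and use a predicate for each state. For the initial state $q_0$ and each transition from $q$ to $q'$ on $\lambda$, the sentence $\psi$ contains the universal closures of
$$\begin{aligned}
First(z)&\to q_0(x,y,z),\\
q(x,y,z)\wedge\lambda(x,y,z)\wedge Next(z,z')&\to q'(x,y,z'),\\
q(x,y,z)\wedge\lambda(x,y,z)\wedge Last(z)&\to R(x,y)\qquad\text{if $q'$ is accepting.}
\end{aligned}$$
It also says that each element has exactly one tile, that tiles match along $Right$ and $Up$, and that
$$\begin{aligned}
Zero(x,x)\wedge Start(e)&\to At(x,e),\\
At(x,e)\wedge Right(x,y)\wedge Succ(e,e')&\to At(y,e'),\\
At(x,e)\wedge Init_d(e)&\to Tile_d(x).
\end{aligned}$$

Suppose that $\emptyset$ blocks $h$. Choose a consistent $S$ that assigns every cell to some new constant. Then $S$, the ground atoms and $\psi$ have a common model. The implications force $Right$, $Up$ and $At$ wherever they are intended, so the tiles of these constants solve the torus problem.

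Conversely, suppose that a tiling exists, and let $S$ be consistent. On the domain $C_\omega$, interpret $P_1$ and $P_2$ so as to satisfy $S$, and give each element the tile of its cell. Give the remaining predicates their least interpretation under the ground atoms and the displayed implications. This satisfies $\psi$ with $h$ false, so $S$ does not prove $h$. NExp-hardness follows.

For side $2^{2^\ell}$, replace the bit positions $z,z'$ by $\ell$-tuples, intended to range over two constants 0 and 1. Assert $First(0,\dots,0)$ and $Last(1,\dots,1)$. Add to $\psi$ the $\ell$ universal statements
$$Next(\bar u,0,1,\dots,1;\ \bar u,1,0,\dots,0),$$
one for each length of $\bar u$ below $\ell$. Coordinates now have $2^\ell$ bits, and the same argument gives 2NExp-hardness. □

## 6 Relation to Answer Sets

Answer sets do not converge. A normal program can guess a perfect matching of its constants, and so have an answer set exactly when their number is even. It can also guess a model of a given equality-free relational sentence. By Trakhtenbrot's theorem, it is therefore undecidable whether all large groundings lack answer sets. Nevertheless, the limit gives information about all large groundings at once.

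We recall the well-supported semantics of Shen and Wang (2011), for a finite $n$. For $F\subseteq HB_n$, put $\hat F=F\cup\neg.(HB_n\setminus F)$. The set $F$ *satisfies* an ordinary atom if it contains it, an FOL-formula if $\hat F$ proves it, and $not\ B$ if it does not satisfy $B$.

**Definition 5.** Suppose that $M\subseteq HB_n$ satisfies all rules of $\Pi_n$ and that $\hat M$ is consistent with $L$. Let $D_0=\emptyset$. Let $D_{j+1}$ consist of the heads of the rules whose bodies are satisfied by every $F$ with $D_j\subseteq F\subseteq M$, and put $D=\bigcup_jD_j$. Then $M$ is a *well-supported answer set* if each of its atoms belongs to $D$ or is proved by $D\cup\neg.(HB_n\setminus M)$.

For a single grounding, the next statement is Theorem 2 of Bi et al. (2014). We give a proof because it requires the correction made in Definition 2.

**Theorem 7.** *If $n$ is finite and at least the threshold, then $WFS_\omega{\restriction}n\subseteq\hat M$ for every well-supported answer set $M$ over $C_n$. In particular, if $WFS_\omega$ is inconsistent, no such grounding has an answer set.*

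*Proof.* By Theorem 1, it suffices to show that $W_n(\hat M)\subseteq\hat M$. For clauses (a) and (b), this holds because $\hat M$ is consistent with $L$ and $M$ satisfies the rules. For clause (c), let $U$ be unfounded relative to $\hat M$ and put $F=M\setminus U$. The set $J$ of Definition 2 is then $\hat F$.

We show by induction that $D_j\subseteq F$. A rule that puts $H$ into $D_{j+1}$ has its body satisfied by both $F$ and $M$. Thus $H\in M$, and the rule meets none of (i)–(iv), so $H\notin U$.

An atom $H\in M\cap U$ would lie outside $D$, and so would be proved by a subset of $J$. But $J$ blocks $H$. Hence $M\cap U=\emptyset$, as required. □

## 7 Related Work

The well-founded semantics of Eiter et al. (2011), Lukasiewicz (2010) and Bi et al. (2014) fix a finite set of constants. Hybrid MKNF knowledge bases use DL-safety to justify grounding over the constants that occur in them (Motik and Rosati 2010; Knorr et al. 2011). Eiter et al. prove $\mathrm{P}^{\mathrm{NExp}}$-completeness for dl-programs over $\mathcal{SHOIN}(\mathbf D)$, and the lower bound in Theorem 4 is of the same kind. Its upper bound also covers infinitely many constants and quantification over all extensions.

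The use of symmetry to bound the number of extra elements is standard for relational queries (see Hull and Su 1994). Ramsey (1930) proved that spectra of $\exists^*\forall^*$ sentences are finite or cofinite. Theorem 1 gives the same conclusion for the set of $n$ at which a ground literal is well-founded, with no restriction on the theory.

The closest predecessor of Section 5 is Kolaitis and Vardi (1987). Without constants, and with all schemes free, tolerance of a universal sentence says that a strict $\Sigma^1_1$ sentence has asymptotic probability one. They decided this question by generalized Ramsey theorems and determined its complexity. Lemma 7 and the complexity of one such test are therefore essentially theirs. Theorem 6 carries this over to the whole fixpoint construction, with partial information and a fixed program in the lower bound. Templates are also instances of the canonical functions of Bodirsky et al. (2013), which Barsukov et al. (2025) use for containment problems.

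For $\mathcal C^2$, separating a finite core from a repeatable part goes back to Grädel et al. (1997). Messages and silent types are from Pratt-Hartmann (2005), who later treated consistency with one given set of ground literals (Pratt-Hartmann 2009). Lemma 6 decides consistency with an infinite family of such sets and bounds the size of a counterexample.

Blocking also resembles query emptiness (Baader et al. 2016), which is undecidable for the DL $\mathcal{ALCF}$. This does not conflict with Theorem 4. Emptiness considers only data consistent with the ontology, whereas blocking considers all data without complementary literals.

## 8 Conclusion and Future Directions

The well-founded semantics of an FOL-program has a limit as constants are added, and that limit is a natural meaning for the program when no set of constants is singled out. In the worst case, grounding reaches it after doubly exponentially many constants for two-variable programs, and after non-elementarily many for BS-programs. In both cases the limit can be computed without such a grounding, and we have determined its complexity.

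For BS-programs our only upper bound on the threshold is computability, and we do not know whether a tower of polynomial height always suffices. We have not treated guarded fragments or DLs that combine counting with transitive roles. By Lemmas 2 and 4, a decision procedure for tolerance would make the limit computable for these logics as well.
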